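\documentclass[prb,preprint]{revtex4-1}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rnd}[1]{\lfloor #1\rceil}

\begin{document}

\title{How Many Seats Must a New State Move?\\
The Price of Impartial Apportionment for Random Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Hyman and Tideman observed that a method that is impartial between families of small and large states must suffer from the New States paradox. We determine how much of the paradox is needed. A Poisson number of states, with mean $n$, is drawn from a density bounded above and below on a bounded interval. The largest possible quota is $a$, and both $n$ and $a$ are large. We consider all methods that avoid the Alabama paradox and keep a typical state within one seat of its quota in root mean square. A new state is allowed to move at most $\rho$ seats among the old states on average, and we minimize the largest root-mean-square error of a run of consecutive families. The minimum falls in steps. It has order $\sqrt n$ for $\rho<1/4$, and order $\min\{n^{1/(2K)},a^{1/(2K-2)}\}$ for $(2K-1)/12<\rho<(2K+1)/12$, where $K=2,3,\dots$. Nested divisor methods attain every step. The first step is a version of Hyman and Tideman's unbiased method and, when $a\le\sqrt n$, the second is a version of Webster's method applied to families.
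\end{abstract}

\maketitle

\section{Introduction}
Two demands have long been made of a method for apportioning the House of Representatives. The small states, the middling states, and the large states should each receive their share of the seats. And the way in which seats are divided among some states should not be upset by the arrival of another. The divisor methods meet the second demand by rounding each state separately, and for that very reason their rounding errors accumulate in groups of states. Hyman and Tideman \cite{HT} brought out this conflict by collecting states into \emph{families}, whose quotas have the same integer part. Their unbiased methods are free of the New States paradox, but are fair to a family only on average over censuses. Their impartial method, Webster's method applied to families, is fair to each family in every census, but is subject to the paradox. They showed by example that the two virtues cannot be combined.

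This leaves open how much of one virtue must be given up to obtain a given amount of the other. We answer this question for states drawn at random from a density that is bounded above and below on a bounded interval, when the number of states and the number of seats per state are both large. The answer applies to all methods that avoid the Alabama paradox and keep a typical state near its quota. If the admission of a state moves, on average, a fixed amount less than a quarter of a seat, then some run of families has an error of order $\sqrt n$, just as if no seat were allowed to move. Past a quarter of a seat the least possible error drops abruptly, and it drops again with each further sixth of a seat. When there are at least $n$ seats per state, its successive orders are
\[
n^{1/2},\quad n^{1/4},\quad n^{1/6},\quad n^{1/8},\ \dots,
\qquad\text{with drops at}\quad
\tfrac14,\quad \tfrac5{12},\quad \tfrac7{12},\ \dots\ \text{of a seat}.
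\]
The two kinds of method proposed by Hyman and Tideman thus lead to the first two members of an infinite sequence of optimal methods.

In sections \ref{history} and \ref{model} we review earlier work, define the two quantities to be compared, and state the main theorem. In sections \ref{nested} - \ref{nestedtransfer} we apportion seats to families of families, and we bound the errors of these methods and the number of seats that they move. In sections \ref{scales} and \ref{lower} we show that no method in our class does better. In section \ref{nearly} we find the cost of making the error nearly disappear.

\section{A Brief History of the Problem.}\label{history}
The statistical study of bias between large and small states goes back to P\'olya \cite{Polya}. Balinski and Young \cite{BY} argued that Webster's method is the one unbiased divisor method, and Ernst \cite{Ernst} replied that the verdict depends on the criterion. Schuster, Pukelsheim, Drton, and Draper \cite{SPDD} computed the expected errors of traditional methods for random populations, and Janson \cite{Janson} found the limiting errors for a large random House.

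The New States paradox has mostly been treated as present or absent. Immunity to it is a case of the axiom called uniformity, or coherence, which together with mild further axioms characterizes the divisor methods \cite{BY,PPR}. For the Alabama paradox, Janson and Linusson \cite{JL} went further and computed its probability under Hamilton's method.

The closest work to ours is that of Hyman and Tideman \cite{HT}, from whom we take the families, the unbiased rounding marks, and the question. They also tried combining families according to the integer parts of their total quotas, and found that this produces the Alabama paradox. We combine neighboring families instead, and hold the groups fixed as the House grows. Running a divisor method level by level through a fixed hierarchy is an old practice, recently analyzed by Schmidt-Kraepelin, Suksompong, and Wijaya \cite{SSW}.

Computer scientists have asked related questions. Gupta \emph{et al.} \cite{Gupta} use a tree to keep a changing set of vectors balanced with few revisions, and Berger \emph{et al.} \cite{Berger} bound the revisions made by assignment rules that, like apportionment methods, have no memory. The plan of proving a lower bound by charging a cost to each scale is familiar from the partial sums problem \cite{PD}. We carry it out with two standard identities for Poisson processes \cite{LP,Last}. We know of no earlier result that relates the errors of groups of states to the amount of the New States paradox.

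\section{Partiality and Transfer.}\label{model}
We assume throughout that the density $p$ of state populations vanishes outside an interval $[v_0,1]$, where $0\le v_0<1$, and that
\[
1/\Lambda\le p\le\Lambda\quad\text{on }[v_0,1].
\]
The upper endpoint merely fixes the unit of population. Power law and lognormal densities, restricted to a closed bounded interval of positive populations, are examples. The letter $C$ denotes constants that depend only on $p$ and may change from line to line. We write $\rnd z=\lfloor z+1/2\rfloor$ and $\|X\|=(\E X^2)^{1/2}$.

Fix a district size $D\le1$ and put $a=1/D$. We identify a state with its quota, which is its population divided by $D$. Quotas lie in $(0,a)$ and have a distribution $\mu$ with density $p_a(q)=p(q/a)/a$. The $f$ family is the interval $[f,f+1)$, and a \emph{run} is a union of consecutive families. A \emph{census} $V$ consists of a Poisson number of states, with mean $n\ge1$, drawn independently from $\mu$. The letters $x$ and $y$ denote further independent draws, and $V+x$ is the census with $x$ admitted. The number of seats per state is proportional to $a$. We assume no relation between $n$ and $a$.

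A \emph{method} is a measurable rule $M$ that divides any number $h\ge0$ of seats among any nonempty finite set $V$ of states. It may be designed with knowledge of $p$, $n$, and $D$. It avoids the Alabama paradox if $M(V,h)\le M(V,h+1)$ state by state, so that the seats of $V$ are awarded in a definite order.

The House is given the size $h(V)=\rnd{\sum_{v\in V}v}$, and $g(V)=M(V,h(V))$ is the resulting apportionment. For a run $W$, let $S_W$ and $Q_W$ be the total seats and the total quota of its states, and let $F_W=S_W-Q_W$. (Using exact proportional shares of the $h(V)$ seats in place of quotas would change $F_W$ by at most $1/2$.) The \emph{partiality} of the method is
\begin{equation}
B=\max_{\text{runs }W}\|F_W(V)\|.
\end{equation}
The runs include each family, the small states, and the large states, at whichever family the line between small and large is drawn.

To measure the New States paradox, apportion the enlarged country, and then apportion again among the old states exactly the seats that they jointly received:
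\begin{equation}\label{ss}
s'=g(V+x),\qquad s=M\bigl(V,\,h(V+x)-s'_x\bigr).
\end{equation}
The number of seats that change hands among the old states, and its mean, are
\begin{equation}
\tau=\frac12\sum_{v\in V}|s'_v-s_v|,\qquad T=\E\tau .
\end{equation}
We call $T$ the \emph{transfer} of the method. Divisor methods have $T=0$.

A method is \emph{admissible} if it avoids the Alabama paradox and $\|s'_x-x\|\le1$. The second condition says that a typical state is within one seat of its quota in root mean square. Any larger fixed bound would serve, with different constants. Let $B^*(\rho)$ be the infimum of $B$ over admissible methods with $T\le\rho$, and define
\begin{equation}
m_1=n,\qquad m_K=\min\bigl\{n^{1/K},\,a^{1/(K-1)}\bigr\}\quad(K\ge2).
\end{equation}

\begin{theorem}\label{main}
Let $p$ be as above. Suppose that $K=1$ and $0\le\rho<1/4$, or that $K\ge2$ is an integer and
\[
\frac{2K-1}{12}<\rho<\frac{2K+1}{12}.
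\]
There are positive constants $c_1,c_2,n_0$, depending only on $p$ and $\rho$, such that for all $n\ge n_0$ and $a\ge n_0$,
\[
c_1\sqrt{m_K}\le B^*(\rho)\le c_2\sqrt{m_K}.
\]
\end{theorem}

Table \ref{steps} shows the first steps. Beyond the first, $K$ is the integer nearest to $6\rho$.

\begin{table}[!ht]
\centering
\caption{The least partiality of an admissible method with transfer at most $\rho$.}
\begin{tabular}{c @{\qquad} c @{\qquad} c}
Seats moved & $K$ & Order of $B^*(\rho)$\\
\hline
$0\le\rho<1/4$ & 1 & $n^{1/2}$\\
$1/4<\rho<5/12$ & 2 & $\min\{n^{1/4},a^{1/2}\}$\\
$5/12<\rho<7/12$ & 3 & $\min\{n^{1/6},a^{1/4}\}$\\
$7/12<\rho<3/4$ & 4 & $\min\{n^{1/8},a^{1/6}\}$\\
\end{tabular}
\label{steps}
\end{table}

Two facts will be used repeatedly. The first is Mecke's formula \cite{LP}: for nonnegative or integrable $\psi$,
\begin{equation}\label{mecke}
\E\sum_{v\in V}\psi(V,v)=n\,\E\,\psi(V+x,x).
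\end{equation}
All of our variables are bounded by polynomials in $|V|$, and so are integrable.

The second is that the fractional part $\theta$ of $x$ is nearly uniform. Let $\bar p_a$ be obtained by averaging $p_a$ over each family, and let $\kappa=\int|p_a-\bar p_a|$. Averages of $p$ over a fine grid converge to $p$ in $L^1$, so $\kappa\to0$ as $a\to\infty$. Under $\bar p_a$ the fractional part is exactly uniform. Therefore
\begin{equation}\label{alphabeta}
\alpha=\E\min(\theta,1-\theta),\quad \beta=\E\,2\theta(1-\theta)
\quad\text{satisfy}\quad
\Bigl|\alpha-\frac14\Bigr|\le\frac\kappa2,\quad \Bigl|\beta-\frac13\Bigr|\le\frac\kappa2 .
\end{equation}

\section{Families of Families.}\label{nested}
Given $K\ge1$, put
\[
b=\lceil m_K\rceil,\qquad \ell_1=\lceil a/b^{K-1}\rceil,\qquad \ell_j=\ell_1b^{j-1}.
\]
For $1\le j\le K$, cut $[0,\ell_K)$ into $G_j=b^{K-j}$ runs of length $\ell_j$, which we call the \emph{classes} of level $j$. The single class of level $K$ contains every state. The \emph{members} of a class of level $j\ge2$ are its $b$ classes of level $j-1$. The members of a class of level 1 are its states.

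In each family of positive probability choose the unbiased rounding mark $r_f\in(f,f+1)$ of Hyman and Tideman, defined by
\begin{equation}\label{marks}
\mu\bigl([r_f,f+1)\bigr)=\int_{[f,f+1)}(q-f)\,d\mu(q).
\end{equation}
In the other families let $r_f=f+1/2$.

The \emph{nested method with $K$ levels} gives all $h$ seats to the class of level $K$. Each class then hands out its seats to its nonempty members in decreasing order of priority. The priority of a class $U$ for its $(f+1)$st seat is $Q_U/(f+1/2)$, as in Webster's method. The priority of a state $v$ for its $(f+1)$st seat is $v/r_f$. Ties go to the member lying farther to the right. Neither the classes nor the priorities depend on $h$, so the method avoids the Alabama paradox.

For $K=1$ this is the divisor method whose marks are the unbiased marks for the district size $D$. For $K=2$ and $a\le\sqrt n$ we have $\ell_1=1$, and the House is divided among the families by Webster's method. This is Webster for families, with membership in the families fixed at the district size $D$.

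For an example of the second case, put all the marks at half-integers, and admit a state with quota 1.7 to a country with quotas 1.6 and 4.4. The new House has 8 seats. The 1 family, with quota 3.3, receives 3 of them and gives 2 to the new state. The old states hold 1 and 5 seats. By themselves they would divide these 6 seats as 2 and 4, so $\tau=1$.

\begin{theorem}\label{upper}
There are constants $C_0$ and $C$, depending only on $p$, such that if $a\ge C_0$ and $m_K\ge C_0K$, then the nested method with $K$ levels is admissible and has $B\le CK\sqrt{m_K}$. Its transfer is $0$ if $K=1$, and if $K\ge2$ then
\[
T\le\frac{2K-1}{12}+K\kappa+\frac{CK}{\sqrt{m_K}}.
\]
\end{theorem}

The proof occupies the next two sections.

\section{The Partiality of Nested Methods.}\label{nestedpartiality}
We take $C_0\ge4$. Then $b\ge4$ and $(b/m_K)^K\le2$, so $b^K\le2n$ and $b^{K-1}\le2a$. It follows that $\ell_K\le3a$, and that for every class $U$ of level $j$,
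\begin{equation}\label{sizes}
\mu(U)\le\frac{3\Lambda}{G_j},\qquad \frac{G_j}{n}\le\frac2b,\qquad \frac{n\ell_1}{a}\ge\frac b2 .
\end{equation}
If $\ell_1\ge2$, then $a>b^{K-1}$. This forces $m_K=n^{1/K}$ and $n\le b^K$. Hence
\begin{equation}\label{bottom}
n\mu(U)\le3\Lambda b\quad\text{for every class $U$ of level 1, if $\ell_1\ge2$.}
\end{equation}

\emph{Targets.} The \emph{target} of a class $U$ is $t(U)=\rnd{Q_U}$. The target $t(v)$ of a state is its quota rounded at the mark $r_f$ of its family. For a class or a state, let $e$ be its target minus its quota, and let $d$ be the absolute difference between its seats in $g(V)$ and its target. The class of level $K$ has $d=0$.

The targets of the members of a class count their priorities that are at least 1. These form an initial segment of the list of priorities, and the seats actually awarded form another. So the members are all at or above their targets, or all at or below them. Summing over the members $U'$ of $U$ therefore gives
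\begin{equation}\label{flow}
\sum_{U'}d(U')\le d(U)+\xi(U),\qquad\text{where}\quad
\xi(U)=\Bigl|e(U)-\sum_{U'}e(U')\Bigr|.
\end{equation}

By Eq.~(\ref{marks}), the sum of $e(v)$ over the states in a run $W$ has mean zero. Its variance is $n\int_We^2\,d\mu\le n\mu(W)$. In particular,
\begin{equation}\label{xione}
\|\xi(U)\|\le\frac12+\Bigl(n\int_Ue^2\,d\mu\Bigr)^{1/2}\qquad\text{at level 1.}
\end{equation}

Call a class \emph{interior} if it lies in the support of $\mu$. At each level, at most two classes of positive probability are not interior. The states of an interior class $U$ are the union of two independent Poisson processes, one of which has constant intensity $n/(\Lambda a)$ on $U$. Since $U$ consists of whole families, $Q_U$ is uniform modulo 1 given that this process is nonempty. By Eq.~(\ref{sizes}), the law of $Q_U$ modulo 1 is therefore within
\[
\varepsilon=\exp(-b/(2\Lambda))
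\]
of uniform in total variation, and $|\E\,e(U)|\le\varepsilon$.

The errors $e$ of disjoint classes are independent and bounded by $1/2$. So the sum of $e$ over any fixed set of members of a class of level at least 2 has variance at most $b/4$, and mean at most $b\varepsilon+1\le C$ in absolute value. Its norm is at most $C\sqrt b$, and in particular
\begin{equation}\label{xitwo}
\|\xi(U)\|\le C\sqrt b\qquad\text{at levels }2,\dots,K.
\end{equation}

\emph{The error of a run.} A run is the difference of two runs that begin at 0, and the error of the whole country is at most $1/2$. So it suffices to consider $W=[0,f)$ with $f<\ell_K$. Let $U_j$ be the class of level $j$ that contains the point $f$. Let $j_0=2$ if $\ell_1=1$, and $j_0=1$ otherwise. The states of $W$ are partitioned by those members of $U_{j_0},\dots,U_K$ that lie wholly to the left of $f$.

Add Eq.~(\ref{flow}) over $U_{j_0},\dots,U_K$. The terms $d(U_j)$ on the right cancel against terms on the left, so the sum of $d$ over the parts of this partition is at most $\sum_{j\ge j_0}\xi(U_j)$. By Eqs.~(\ref{bottom}), (\ref{xione}), and (\ref{xitwo}), each of these $\xi(U_j)$ has norm at most $C\sqrt b$. So does the sum of $e$ over the parts that are members of $U_j$. Thus $\|F_W\|\le CK\sqrt b$, which is the bound on $B$.

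\emph{Most targets are met.} For $1\le j\le K$ define, with sums over the classes of level $j$,
\[
\bar d_j=\frac1{G_j}\sum_U\E\,d(U),\qquad
\hat d_j=\Bigl(\frac1{G_j}\sum_U\E\,d(U)^2\Bigr)^{1/2}.
\]
Both vanish for $j=K$. Equation (\ref{flow}) also gives $\sum_{U'}d(U')^2\le(d(U)+\xi(U))^2$. With Eq.~(\ref{xitwo}) we obtain $\bar d_j\le(\bar d_{j+1}+C\sqrt b)/b$ and $\hat d_j\le(\hat d_{j+1}+C\sqrt b)/\sqrt b$. Since $b\ge4$, summing geometric series gives
\begin{equation}\label{dbar}
\bar d_j\le C/\sqrt b,\qquad \hat d_j\le C,
\end{equation}
with constants that do not depend on $j$ or $K$.

For the new state put $d_x=|s'_x-t(x)|$. By Eq.~(\ref{mecke}), $n\E\,d_x=\E\sum_vd(v)$, and likewise for the squares. Apply Eqs.~(\ref{flow}) and (\ref{xione}) to each class of level 1, and then use Eqs.~(\ref{sizes}) and (\ref{dbar}). This gives
\begin{eqnarray}
\E\,d_x&\le&\frac{G_1}{n}\Bigl(\bar d_1+\frac12\Bigr)+\frac1n\sum_U\sqrt{n\mu(U)}\ \le\ \frac C{\sqrt b},\label{dx}\\
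\|d_x\|&\le&\sqrt{\frac{G_1}{n}}\Bigl(\hat d_1+\frac12\Bigr)+\|e(x)\|\ \le\ \frac C{\sqrt b}+\|e(x)\|.
\end{eqnarray}
Within a family, $t(q)-\rnd q$ does not change sign. Hence Eq.~(\ref{marks}) gives
\begin{equation}\label{mismatch}
\Prob\bigl(t(x)\ne\rnd x\bigr)=\sum_f\Bigl|\int_f^{f+1}(\rnd q-q)(p_a-\bar p_a)\,dq\Bigr|\le\frac\kappa2,
\end{equation}
and so $\|e(x)\|^2\le1/12+\kappa$. Therefore
\[
\|s'_x-x\|\le2\sqrt{1/12+\kappa}+C/\sqrt b,
\]
which is less than 1 when $C_0$ is large. The method is admissible.

\section{The New States Paradox and Nested Methods.}\label{nestedtransfer}
Now let $U_j$ be the class of level $j$ that contains the new state $x$, and let $U_0$ be $x$ itself. Let $\Delta_j$ be the number of seats of $U_j$ under $s'$ minus its number under $s$. By Eq.~(\ref{ss}), $\Delta_0=\Delta_K=s'_x$.

The members of $U_{j+1}$ other than $U_j$ have the same priorities with and without $x$. So either none of them loses a seat or none of them gains one, and the same is then true of the states inside them. Their combined change is $\Delta_{j+1}-\Delta_j$. Consequently
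\begin{equation}\label{tau}
2\tau=\sum_{j=0}^{K-1}|\Delta_{j+1}-\Delta_j|.
\end{equation}
For $K=1$ this is zero. For $K\ge2$ we compare $\Delta_j$ with
\[
\Delta_0^*=\Delta_K^*=\rnd x,\qquad
\Delta_j^*=\rnd{Q_{U_j}(V)+x}-\rnd{Q_{U_j}(V)}\quad(0<j<K).
\]
For $j=0$ and $j=K$, Eqs.~(\ref{dx}) and (\ref{mismatch}) give $\E|\Delta_j-\Delta_j^*|\le\kappa/2+C/\sqrt b$. For $0<j<K$,
\[
|\Delta_j-\Delta_j^*|\le d(U_j;V)+d(U_j;V+x)+J_j,
\]
where the second argument of $d$ is the census, and $J_j$ is the absolute difference between the seats of $U_j$ under $s$ and under $g(V)$. We show that each of the three terms has mean at most $C/\sqrt b$.

The first has mean $\sum_U\mu(U)\E\,d(U)\le3\Lambda\bar d_j$. For the second, use Eq.~(\ref{mecke}) and the fact that $|V\cap U|$ has mean and variance $n\mu(U)$:
\[
\E\,d(U_j;V+x)=\frac1n\sum_U\E\bigl[|V\cap U|\,d(U)\bigr]
\le3\Lambda\bar d_j+\hat d_j\sqrt{G_j/n}\le\frac C{\sqrt b}.
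\]
For the third, note that $h(V+x)-h(V)$ and $t(x)$ both lie in $\{\lfloor x\rfloor,\lfloor x\rfloor+1\}$. So the House sizes of $s$ and $g(V)$ differ by at most $1+d_x$. Hence $J_j$ is at most $d_x$ plus the number of the two seats $h(V)$ and $h(V)+1$, in the order of award for $V$, that go to $U_j$. Since $x$ is independent of $V$, this number has mean at most $6\Lambda/G_j\le6\Lambda/b$.

It remains to evaluate Eq.~(\ref{tau}) with $\Delta^*$ in place of $\Delta$. Each term is then at most 1. Except with probability $6\Lambda/b$, the class $U_{K-1}$ is interior; fix an $x$ for which it is. The sets $U_1,U_2\setminus U_1,\dots,U_{K-1}\setminus U_{K-2}$ are disjoint, and each contains an interior class. So each of $Q_{U_1}(V),\dots,Q_{U_{K-1}}(V)$, and each consecutive pair of them, is modulo 1 within $2\varepsilon$ of being uniform and independent.

If $Q$ is uniform modulo 1, then $\rnd{Q+x}-\rnd Q$ equals $\lfloor x\rfloor+1$ with probability $\theta$, and equals $\lfloor x\rfloor$ otherwise. Up to $2\varepsilon$, the first and last terms therefore have mean $\min(\theta,1-\theta)$, and each of the other $K-2$ terms has mean $2\theta(1-\theta)$. Collecting the errors,
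\[
2T\le2\alpha+(K-2)\beta+\kappa+CK/\sqrt b.
\]
With Eq.~(\ref{alphabeta}), this completes the proof of Theorem \ref{upper}. \qed

\section{Corrections at Every Scale.}\label{scales}
We now turn to an arbitrary method. Suppose that a new state raises the error of a short run around it. If this tended to raise the error of a much longer run as well, then the errors of the many short runs would add up in the long one, and the partiality would be large. So on average the change must be undone by states that are in the long run but not in the short one. This applies at every scale, and each scale uses different states. The difficulty is that the method may respond to the whole census in any manner, so that nothing about it is independent. The following standard identities, the duality and isometry of the Kabanov--Skorokhod integral \cite{Last}, take the place of independence. Write $\nabla_xF(V)=F(V+x)-F(V)$.

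\begin{lemma}\label{poisson}
For a bounded measurable function $u(V,x)$, put
\[
\delta=\sum_{v\in V}u(V-v,v)-n\int u(V,q)\,d\mu(q).
\]
Then for every square integrable $F$,
\begin{eqnarray*}
\E[F\delta]&=&n\,\E[u(V,x)\nabla_xF(V)],\\
\E\,\delta^2&=&n\,\E\,u(V,x)^2+n^2\,\E\bigl[\nabla_yu(V,x)\,\nabla_xu(V,y)\bigr],
\end{eqnarray*}
where $\nabla$ acts on the census.
\end{lemma}

\begin{proof}
The first identity follows at once from Eq.~(\ref{mecke}). For the second, write $\delta=X-X'$, where $X$ is the sum. Equation (\ref{mecke}), used twice for the off-diagonal terms of $X^2$, gives
\begin{eqnarray*}
\E X^2&=&n\E\,u(V,x)^2+n^2\E[u(V+y,x)u(V+x,y)],\\
\E[XX']&=&n^2\E[u(V,x)u(V+x,y)]=n^2\E[u(V,y)u(V+y,x)].
\end{eqnarray*}
Also $\E(X')^2=n^2\E[u(V,x)u(V,y)]$. Combining these proves the identity.
\end{proof}

Let $K$, $b$, and $A$ be positive integers with
\begin{equation}\label{room}
A^2b^K\le n,\qquad A^2b^{K-1}\le a.
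\end{equation}
From here on put $\ell_1=\lceil ab/n\rceil$, $\ell_j=\ell_1b^{j-1}$, and $w_j=n\ell_j/a$ for $1\le j\le K$. Then $w_j\ge b$ and $\ell_K\le2a/A^2$. The \emph{windows} of level $j$ are the runs $[i\ell_j,(i+1)\ell_j)$, $i=0,1,\dots$, that meet $(0,a)$. There are at most $3n/w_j$ of them, and each contains at most $\Lambda w_j$ states on average. Let $W_j(x)$ be the one that contains $x$, and define
\[
Y_0(V,x)=g_x(V+x)-x,\qquad Y_j(V,x)=\nabla_xF_{W_j(x)}(V).
\]
Thus $Y_0$ is the error of the new state, and $Y_j$ is the change that it causes in the error of its window of level $j$. Finally, let
\[
N(V,x)=\sum_{v\in V}|g_v(V+x)-g_v(V)|,\qquad \nu=\E N .
\]

\begin{lemma}\label{key}
Let $1\le j\le K$, and let $i=0$ or $i=j-1$. For every measurable $\varphi$ with $|\varphi|\le1$,
\[
\bigl|\E[\varphi(x,Y_i)\,Y_j]\bigr|\le\eta,\qquad\text{where}\quad \eta=CB\sqrt{\frac{1+\nu}{b}}.
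\]
\end{lemma}

\begin{proof}
For each window $W$ of level $j$, apply Lemma \ref{poisson} to $F_W$ and to the function $u$ that equals $\varphi(x,Y_i(V,x))$ for $x\in W$ and vanishes for other $x$. Call the resulting variable $\delta_W$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
n\bigl|\E[\varphi(x,Y_i)Y_j]\bigr|=\Bigl|\sum_W\E[F_W\delta_W]\Bigr|
\le B\sqrt{\frac{3n}{w_j}}\Bigl(\sum_W\E\,\delta_W^2\Bigr)^{1/2}.
\end{equation}
The second identity of Lemma \ref{poisson} gives $\sum_W\E\,\delta_W^2\le n+4n^2P$, where
\[
P=\Prob\bigl(W_j(x)=W_j(y)\ \text{and}\ Y_i(V+x,y)\ne Y_i(V,y)\bigr).
\]
Put $w_0=1$. We show that $nP\le Cw_i(1+\nu)$. Since $w_i/w_j\le1/b$, the lemma then follows from Eq.~(\ref{cs}).

If $i=0$, the event requires that admitting $x$ to $V+y$ changes the seats of $y$. By Eq.~(\ref{mecke}), applied to $y$, the quantity $nP$ is at most the expected number of states of $V$ whose seats are changed by $x$. This is at most $\nu$.

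Suppose that $i=j-1\ge1$. With $U=W_i(y)$ we have
\[
Y_i(V+x,y)-Y_i(V,y)=\nabla_xF_U(V+y)-\nabla_xF_U(V).
\]
Let $\mathcal U(V,x)$ be the set of windows $U\subseteq W_j(x)$ of level $i$ for which $\nabla_xF_U(V)\ne0$. Each of them contains $x$ or a state whose seats change, so $|\mathcal U(V,x)|\le1+N(V,x)$. The event requires $W_i(y)$ to belong to $\mathcal U(V,x)$ or to $\mathcal U(V+y,x)$. The first possibility contributes at most $\Lambda w_i(1+\nu)$ to $nP$. By Eq.~(\ref{mecke}), the second contributes at most
\begin{equation}\label{crowded}
\E\sum_{U\in\mathcal U(V,x)}|V\cap U|.
\end{equation}
A Poisson variable $X$ with mean $\lambda>0$ satisfies $X\le2\lambda+(X-\lambda)^2/(4\lambda)$, and the last term has mean $1/4$. Apply this to each $|V\cap U|$. Sum the first term over $\mathcal U(V,x)$, and the second over all the windows of level $i$ in $W_j(x)$, of which there are at most $b$. Since $x$ is independent of $V$, the expression (\ref{crowded}) is at most $2\Lambda w_i(1+\nu)+b/4$. As $b\le w_i$, this proves the bound on $nP$.
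\end{proof}

We can now price each scale. Every $Y_j$ is an integer minus $\theta$. In particular $\E|Y_0|\ge\alpha$. Moreover, every number $z$ that is an integer minus $\theta$ satisfies
\[
|z|\ge2\theta(1-\theta)+(1-2\theta)z.
\]
To see this, note that equality holds at $z=-\theta$ and at $z=1-\theta$, and that $|z|$ is convex. Lemma \ref{key} with $i=0$ and $\varphi=1-2\theta$ now gives $\E|Y_j|\ge\beta-\eta$ for $j\ge1$.

Next, $|Y_j-Y_i|\ge|Y_i|-\operatorname{sgn}(Y_i)Y_j$. Lemma \ref{key} with $\varphi=\operatorname{sgn}(Y_i)$ therefore gives
\begin{eqnarray}
\E|Y_j-Y_0|&\ge&\alpha-\eta\qquad\ \ (1\le j\le K),\label{first}\\
\E|Y_{j+1}-Y_j|&\ge&\beta-2\eta\qquad(1\le j<K).\label{later}
\end{eqnarray}
These are the same two costs that the nested methods pay.

\section{The New States Paradox and Admissible Methods.}\label{lower}
\begin{theorem}\label{lowerthm}
There is a constant $C$, depending only on $p$, such that for all positive integers $K,b,A$ satisfying Eq.~(\ref{room}), every admissible method has
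\[
T\ge\frac{2K+1}{12}-K\kappa-\frac CA-CKB\sqrt{\frac{1+T}{b}}.
\]
\end{theorem}

\begin{proof}
The variables $Y_j$ compare $s'$ with $g=g(V)$, whereas $\tau$ compares $s'$ with $s$. The House sizes of $s$ and $g$ differ by $k=h(V+x)-s'_x-h(V)$. We have $|k|\le|Y_0|+1$, so $\|k\|\le2$ by admissibility. Since there is no Alabama paradox, $\sum_v|s_v-g_v|=|k|$. It follows that $\nu\le2T+2$.

Few of these $|k|$ seats fall near $x$. Let $J$ be the sum of $|s_v-g_v|$ over the old states in $W_K(x)$. In the order of award for $V$, consider the seats numbered from $h(V)-A+1$ to $h(V)+A$. Their recipients do not depend on $x$, and each window of level $K$ has probability at most $2\Lambda/A^2$. So on average at most $4\Lambda/A$ of these seats go to $W_K(x)$. The number of other seats on which $s$ and $g$ differ is $\max(|k|-A,0)\le k^2/(4A)$. Thus
\[
\E J\le(4\Lambda+1)/A.
\]

Put $W_0(x)=\{x\}$. Then $Y_{j+1}-Y_j$ is the sum of $s'_v-g_v$ over the old states in $W_{j+1}(x)\setminus W_j(x)$. These sets are disjoint, so
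\[
\sum_{j=0}^{K-1}|Y_{j+1}-Y_j|\le J+\sum_{v\in V\cap W_K(x)}|s'_v-s_v|.
\]
The old states have the same total under $s$ and $s'$. Whatever they gain inside $W_K(x)$ they lose outside it, so
\[
|Y_K-Y_0|\le J+\sum_{v\in V\setminus W_K(x)}|s'_v-s_v|.
\]
Add these two inequalities, take expectations, and use Eqs.~(\ref{first}) and (\ref{later}):
\[
2T+2\E J\ge2\alpha+(K-1)\beta-2K\eta .
\]
The theorem follows from Eq.~(\ref{alphabeta}) and the bounds on $\nu$ and $\E J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
As $n$ and $a$ grow, $\kappa\to0$ and $m_K\to\infty$. By Theorem \ref{upper}, the nested method with $K$ levels is then admissible and has $T\le\rho$. This gives the upper bound.

For the lower bound let $\gamma=(2K+1)/12-\rho>0$. With $C$ as in Theorem \ref{lowerthm}, choose $A$ so that $C/A\le\gamma/3$. Take $n$ and $a$ so large that $K\kappa\le\gamma/3$, $a\ge A^2$, and $m_K\ge A^2$. Then $b=\lfloor m_K/A^2\rfloor$ satisfies Eq.~(\ref{room}), and every admissible method with $T\le\rho$ has
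\[
B\ge\frac{\gamma\sqrt b}{3CK\sqrt{1+\rho}}\ge c_1\sqrt{m_K}.\qedhere
\]
\end{proof}

Drawing lots does not help. Suppose that a method free of the Alabama paradox is chosen at random, independently of the states, and that $B$, $T$, and $\|s'_x-x\|$ are computed with this choice included in the expectation. Lemma \ref{poisson} holds conditionally on the choice, and the rest of the proof of Theorem \ref{lowerthm} is unchanged.

Hyman and Tideman also describe the New States paradox with $D$ held fixed and the size of the House left free. Its amount is then $\nu$. Section \ref{scales} uses neither admissibility nor the formula for $h(V)$, and $N\ge\sum_j|Y_{j+1}-Y_j|$. So every measurable rule $g$ that assigns integers to the states, with $B$ and $\nu$ finite, satisfies
\[
\nu\ge\frac14+\frac{K-1}{3}-K\kappa-CKB\sqrt{\frac{1+\nu}{b}}
\]
whenever $b^K\le n$ and $b^{K-1}\le a$.

\section{Nearly Impartial Methods.}\label{nearly}
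The constants in Theorems \ref{upper} and \ref{lowerthm} do not depend on $K$, so the number of levels may grow with the country.

\begin{corollary}
Fix $p$, and let $L=\min(n,a)$ tend to infinity.
\begin{enumerate}
\item[(a)] If $\rho\to\infty$ and $\rho=o(\log L/\log\log L)$, then
\[
\rho\,\log B^*(\rho)=\Bigl(\frac1{12}+o(1)\Bigr)\log L .
\]
\item[(b)] For each fixed $\gamma\ge2$, the infimum of $T$ over admissible methods with $B\le(\log L)^\gamma$ has order $\log L/\log\log L$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $K\ge2$ we have $L^{1/K}\le m_K\le L^{1/(K-1)}$. We always use Theorem \ref{lowerthm} with $A=1$ and $b=\lfloor m_K\rfloor$.

(a) If $K$ has the order of $\rho$, then $\log m_K\sim(\log L)/K$ and $\log K=o(\log m_K)$. Fix $0<\epsilon<1$. For $K=\lfloor(6-\epsilon)\rho\rfloor$, Theorem \ref{upper} gives $T\le\rho$ and $\log B\le(1+o(1))(\log L)/(2K)$. For $K=\lceil(6+\epsilon)\rho\rceil$, Theorem \ref{lowerthm} shows that $T\le\rho$ forces $B$ to be at least a constant multiple of $\sqrt{b/(1+\rho)}$, so that $\log B\ge(1-o(1))(\log L)/(2K)$. Now let $\epsilon\to0$.

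(b) For $K=\lfloor\log L/(2\log\log L)\rfloor$ we have $m_K\sim(\log L)^2$. Theorem \ref{upper} then gives $T\le CK$ and $B\le CK\log L\le(\log L)^2$. Conversely, suppose that $B\le(\log L)^\gamma$, and take $K=\lfloor\log L/((2\gamma+2)\log\log L)\rfloor$, so that $b\ge(\log L)^{2\gamma+2}/2$. Either $T>K$, or $B\sqrt{(1+T)/b}=o(1)$ and Theorem \ref{lowerthm} gives $T\ge(1/6-o(1))K$.
\end{proof}

\section{Conclusion.}
For admissible methods and random censuses from a density bounded above and below on a bounded interval, impartiality has a definite price. In the limit of many states and many seats per state, any improvement in order on the $\sqrt n$ error of the unbiased divisor method costs a quarter of a seat for each state admitted. Webster's method applied to families, or to short runs of families when $a>\sqrt n$, pays exactly this price. No admissible method improves on the order of its error for less than $5/12$ of a seat. Each further level of families of families costs a sixth of a seat and is again optimal. No bounded amount of the New States paradox buys a bounded error.

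These results are asymptotic, and we have not estimated the constants for 50 states and 435 seats. We have not determined $B^*(\rho)$ when $\rho$ is exactly $1/4,5/12,7/12,\dots$, or treated densities with unbounded support. We have also not required that a larger state always receive at least as many seats as a smaller one, which the nested methods guarantee only within a class of level 1.

\begin{thebibliography}{99}
\bibitem{HT} R. Hyman and N. Tideman, ``A new perspective on impartial and unbiased apportionment,'' arXiv:2201.11787 (2022).
\bibitem{Polya} G. P\'olya, ``Proportionalwahl und Wahrscheinlichkeitsrechnung,'' Zeitschrift f\"ur die gesamte Staatswissenschaft \textbf{74}, 297--322 (1919).
\bibitem{BY} M. L. Balinski and H. P. Young, \emph{Fair Representation: Meeting the Ideal of One Man, One Vote}, 2nd ed. (Brookings Institution Press, 2001).
\bibitem{Ernst} L. R. Ernst, ``Apportionment methods for the House of Representatives and the court challenges,'' Management Science \textbf{40}, 1207--1227 (1994).
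\bibitem{SPDD} K. Schuster, F. Pukelsheim, M. Drton, and N. R. Draper, ``Seat biases of apportionment methods for proportional representation,'' Electoral Studies \textbf{22}, 651--676 (2003).
\bibitem{Janson} S. Janson, ``Asymptotic bias of some election methods,'' arXiv:1110.6369 (2011).
\bibitem{PPR} A. Palomares, F. Pukelsheim, and V. Ram\'irez, ``The whole and its parts: On the coherence theorem of Balinski and Young,'' Mathematical Social Sciences \textbf{83}, 11--19 (2016).
\bibitem{JL} S. Janson and S. Linusson, ``The probability of the Alabama paradox,'' arXiv:1104.2137 (2011).
\bibitem{SSW} U. Schmidt-Kraepelin, W. Suksompong, and S. Wijaya, ``On multi-level apportionment,'' arXiv:2511.10000 (2025).
\bibitem{Gupta} A. Gupta, V. Gurunathan, R. Krishnaswamy, A. Kumar, and S. Singla, ``Online discrepancy with recourse for vectors and graphs,'' arXiv:2111.06308 (2021).
\bibitem{Berger} A. Berger, W. Kuszmaul, A. Polak, J. Tidor, and N. Wein, ``Memoryless worker-task assignment with polylogarithmic switching cost,'' arXiv:2008.10709 (2020).
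\bibitem{PD} M. P\u{a}tra\c{s}cu and E. D. Demaine, ``Logarithmic lower bounds in the cell-probe model,'' SIAM Journal on Computing \textbf{35}, 932--963 (2006).
\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process} (Cambridge University Press, 2017), Chapter 4.
\bibitem{Last} G. Last, ``Stochastic analysis for Poisson processes,'' in \emph{Stochastic Analysis for Poisson Point Processes}, edited by G. Peccati and M. Reitzner (Springer, 2016).
\end{thebibliography}

\end{document}
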